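# POROSITY OF ILL-POSED PROBLEMS THROUGH THE OPTIMAL VALUE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the theorem of Deville and Revalski that the perturbations producing an ill-posed minimization problem form a $\sigma$-porous set, in spaces of perturbations with uniformly bounded bump functions of each size. Both cases of their theorem are covered, under its original hypotheses. Estimates of sublevel sets are replaced by the fact that the optimal value is a 1-Lipschitz function of the perturbation.

## 1. INTRODUCTION AND PRELIMINARIES

Let $X$ be a completely regular (in particular, Hausdorff) space. Consider a lower semicontinuous function $f:X\to\mathbf R\cup\{+\infty\}$ which is bounded from below and *proper*, that is, $\operatorname{dom}f:=\{x:f(x)<+\infty\}\ne\emptyset$. Write $(X,f)$ for the problem of minimizing $f$ over $X$, and $\inf(X,f)$ for its value. A sequence $\{x_j\}$ is *minimizing* when $f(x_j)\to\inf(X,f)$. The problem is *well-posed*, in the sense of Tykhonov, when $f$ has exactly one minimizer and all minimizing sequences converge to it. Otherwise it is *ill-posed*.

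Given a space $Y$ of bounded continuous functions on $X$, one wants $(X,f+g)$ to be well-posed for most $g\in Y$. With "most" understood in the sense of Baire category, results of this kind include the variational principle of Deville, Godefroy and Zizler [DGZ] and the work of Čoban, Kenderov and Revalski [CKR]. Deville and Revalski [DR] showed that the exceptional set is small in the following stronger sense. Throughout, $B(z,r)$ is the open ball with center $z$ and radius $r$.

**Definition 1.1.** A subset $A$ of a metric space $Z$ is *porous* if, for some $\lambda\in(0,1]$ and $r_0>0$, each ball $B(z,r)$ with $z\in Z$ and $0<r\le r_0$ contains an open ball of radius $\lambda r$ which misses $A$. Countable unions of porous sets are called *$\sigma$-porous*.

The main theorem of [DR], recalled below as Theorem 2.1, includes the following cases.

**Proposition 1.2** ([DR]). *Let $f$ be as above. The set $\{g\in Y:(X,f+g)\text{ is ill-posed}\}$ is $\sigma$-porous in $Y$ in each of these situations:*

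1. *$X$ is a complete metric space, and $Y$ consists of the bounded Lipschitz functions, with norm $\|g\|_\infty+\operatorname{Lip}(g)$.*
2. *$X$ has a dense completely metrizable subspace, $f$ is continuous at each point of $\operatorname{dom}f$, and $Y$ consists of all bounded continuous functions, with the sup-norm $\|\cdot\|_\infty$.*
3. *$X$ is a Banach space, and $Y$ is a Banach space of bounded continuous functions on $X$ with $\|\cdot\|_Y\ge\|\cdot\|_\infty$. Translations act isometrically on $Y$, the dilations $g\mapsto g(\alpha\,\cdot)$, $\alpha>0$, preserve $Y$, and some non-zero member of $Y$ vanishes outside a bounded set.*

The proof in [DR] follows the diameters of the sublevel sets of $f+g$. It rests on the well-posedness criteria of Furi and Vignoli [FV] and of [CKR], on a corollary transferring well-posedness from a dense subspace, and on a pointwise estimate of the perturbed function outside the support of a bump.

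The closest later proofs known to us are those of two related theorems, which allow other perturbations but do not address non-metrizable $X$. Bachir [Ba, Theorem 1 and Corollary 2] compares, through two chains of estimates, the value of the perturbed function at a point with its infimum outside a ball. Georgiev, Zhelinski and Zlatanov [GZZ, Theorem 6], who study well-posedness modulo a compact set, combine a lemma from [TZ] on sublevel sets of a sum, a stability property of sublevel sets, and Kuratowski's lemma. For other porosity principles see [Ma, ILR] and the survey [IL].

Our aim is a simpler proof of the full theorem of [DR]. We sort the perturbations by a different question: *can the value $\inf(X,f+g)$ be raised by adding a function with small support?* If a bump lowers the value substantially, then putting the bump back raises it again. This persists on a whole ball because the value is 1-Lipschitz, so porosity reduces to the one-line inequality (2.3). On the other hand, the support of a function which raises the value traps every minimizing sequence. That support is automatically open in $X$, so one argument gives well-posedness in both the metric and the topological case. No sublevel set is estimated, and no criterion of well-posedness is quoted.

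Several ingredients are borrowed. Subtracting a bump at an almost minimizer is the idea of [DGZ], and taking its height proportional to the radius of the ball is that of [DR]. Our Cauchy sequence argument is the one underlying [FV], and the use of density and regularity is indicated, for sublevel sets, in [DR, Corollary 2.3]. The optimal value has long been used in perturbed optimization through its differentiability; see Ekeland and Lebourg [EL]. What we contribute is the choice of the exceptional sets $A_n$ below, for which Lipschitz continuity suffices.

## 2. MAIN RESULT

As in [DR], we put $\operatorname{supp}h:=\{x\in X:h(x)\neq0\}$, without taking the closure. This set is open when $h$ is continuous. Diameters refer to the metric $\rho$ in the next statement, and $\operatorname{diam}\emptyset=0$.

**Theorem 2.1** ([DR, Theorem 2.4]). *Let $X_1$ be a dense subspace of a completely regular space $X$, and let $\rho$ be a complete metric inducing the topology of $X_1$. Let $Y$ be a real normed space of bounded continuous functions on $X$ satisfying:*

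- (a) *$\|g\|_\infty\le\|g\|_Y$ for all $g\in Y$;*
- (b) *for each $n\ge1$ there is $M_n>0$ such that every $x\in X_1$ admits a function $b\in Y$ with $b(x)=1$, $\|b\|_Y\le M_n$ and $\operatorname{diam}(X_1\cap\operatorname{supp}b)<1/n$.*

*Let $f:X\to\mathbf R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded from below. If $X_1\neq X$, assume also that $f$ is continuous at each point of $\operatorname{dom}f$. Then*
$$\{g\in Y:(X,f+g)\text{ is ill-posed}\}$$
*is $\sigma$-porous in $Y$.*

The statement in [DR] also asks that $Y$ be complete and that $0\le b\le1$. We have left out these requirements because they play no role in the proof.

*Remark 2.2.* To obtain Proposition 1.2, only (b) needs checking. In case 1, use $b=\max\{0,1-3n\rho(x,\cdot)\}$. In case 2, take an open set $W\subset X$ whose trace on $X_1$ is the $\rho$-ball $B(x,1/(3n))$. Complete regularity gives a continuous $b:X\to[0,1]$ with $b(x)=1$ which vanishes outside $W$. In case 3, translation, multiplication by a scalar and dilation produce $b_n\in Y$ with $b_n(0)=1$ and $\operatorname{diam}(\operatorname{supp}b_n)<1/n$. Use $b=b_n(\cdot-x)$ and $M_n=\|b_n\|_Y$.

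*Proof of Theorem 2.1.* For $g\in Y$ let $v(g):=\inf(X,f+g)\in\mathbf R$. By (a),
$$|v(g)-v(u)|\le\|g-u\|_Y\qquad(g,u\in Y).\tag{2.1}$$
Moreover,
$$v(g)=\inf(X_1,f+g).\tag{2.2}$$
Indeed, if $X_1\ne X$, the continuity assumption makes each set $\{f+g<c\}$, $c\in\mathbf R$, open, so this set meets $X_1$ whenever it is non-empty.

Call $h\in Y$ *$n$-small* if $\operatorname{diam}(X_1\cap\operatorname{supp}h)<1/n$, and put
$$A_n:=\{g\in Y:\ v(g+h)\le v(g)\text{ for every $n$-small }h\}.$$
Since subsets of porous sets are porous, the next two steps prove the theorem.

*Step 1: each $A_n$ is porous.* Fix $g\in Y$ and $r>0$, and let $t:=r/(1+3M_n)$. By (2.2) there is $x\in X_1$ with $(f+g)(x)<v(g)+t$. Take $b$ from (b) for this $x$, and set $h:=3tb$. Then $h$ is $n$-small and
$$v(g-h)\le(f+g)(x)-3t<v(g)-2t.$$
If $u\in B(g-h,t)$, then $u+h\in B(g,t)$, so (2.1) gives
$$v(u)<v(g-h)+t<v(g)-t<v(u+h).\tag{2.3}$$
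Thus $B(g-h,t)$ misses $A_n$. This ball lies in $B(g,r)$, since $\|h\|_Y+t\le r$.

*Step 2: if $g$ belongs to no $A_n$, then $(X,f+g)$ is well-posed.* For each $n$ choose an $n$-small $h_n$ with $v(g+h_n)>v(g)$, and let $U_n:=\operatorname{supp}h_n$. Outside $U_n$ we have
$$f+g=f+g+h_n\ge v(g+h_n)>v(g).$$
Hence $U_n$ contains every minimizer of $f+g$ and a tail of every minimizing sequence.

By (2.2), some minimizing sequence lies in $X_1$. It is $\rho$-Cauchy, because $\operatorname{diam}(X_1\cap U_n)<1/n$. Its limit $x_0\in X_1$ is a minimizer by lower semicontinuity, and so $x_0\in U_n$ for all $n$.

Let $V$ be a closed neighborhood of $x_0$ in $X$. For large $n$,
$$X_1\cap U_n\subset\{x\in X_1:\rho(x,x_0)<1/n\}\subset V.$$
The open set $U_n\setminus V$ then misses the dense set $X_1$, so it is empty. Therefore $V$ contains every minimizer and a tail of every minimizing sequence. Since $X$ is regular and Hausdorff, such sets $V$ form a local base at $x_0$ with intersection $\{x_0\}$. Hence $x_0$ is the only minimizer, and all minimizing sequences converge to it. $\square$

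*Remark 2.3.* Step 1 holds for all $r>0$, so it also gives the global form of porosity noted in [DR, Remark 2.7]. The porosity constant of $A_n$ obtained here is $1/(1+3M_n)$; the constant obtained for the exceptional sets in [DR] is $1/(2+4M_n)$.

*Remark 2.4.* Suppose that $X=X_1$ and that the functions in (b) are non-negative, as in [DR]. Then $\bigcup_nA_n$ is exactly the set of ill-posed perturbations. To see this, let $(X,f+g)$ be well-posed with minimizer $x_0$, and take $b$ from (b) for $n$ and $x_0$. If $g$ belonged to $A_n$, a minimizing sequence $\{x_j\}$ for $f+g+b$ would satisfy
$$v(g)\le(f+g)(x_j)\le(f+g)(x_j)+b(x_j)\longrightarrow v(g+b)\le v(g).$$
This forces both $x_j\to x_0$ and $b(x_j)\to0$, contradicting $b(x_0)=1$. Each $A_n$ is closed by (2.1), so in this case the well-posed perturbations form a $G_\delta$-set. This recovers the conclusion of [DR, Remark 2.6].

## REFERENCES

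- [Ba] M. Bachir, Norm attaining operators and variational principle, arXiv:2105.05569.
- [CKR] M.M. Čoban, P.S. Kenderov and J.P. Revalski, Generic well-posedness of optimization problems in topological spaces, *Mathematika* **36** (1989), 301–324.
- [DGZ] R. Deville, G. Godefroy and V. Zizler, A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, *J. Funct. Anal.* **111** (1993), 197–212.
- [DR] R. Deville and J.P. Revalski, Porosity of ill-posed problems, *Proc. Amer. Math. Soc.* **128** (2000), 1117–1124.
- [EL] I. Ekeland and G. Lebourg, Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces, *Trans. Amer. Math. Soc.* **224** (1976), 193–216.
- [FV] M. Furi and A. Vignoli, About well-posed minimization problems for functionals in metric spaces, *J. Optim. Theory Appl.* **5** (1970), 225–229.
- [GZZ] P. Georgiev, V. Zhelinski and B. Zlatanov, Perturbation method in Musielak–Orlicz sequence spaces, *Set-Valued Var. Anal.* **34** (2026), Article 16; numbering as in arXiv:2603.28404.
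- [IL] A. Ioffe and R.E. Lucchetti, Generic well-posedness in minimization problems, *Abstr. Appl. Anal.* **2005**, no. 4, 343–360.
- [ILR] A.D. Ioffe, R.E. Lucchetti and J.P. Revalski, Almost every convex or quadratic programming problem is well posed, *Math. Oper. Res.* **29** (2004), 369–382.
- [Ma] E.M. Marchini, Porosity and variational principles, *Serdica Math. J.* **28** (2002), 37–46.
- [TZ] H. Topalova and N. Zlateva, Perturbation method in Orlicz sequence spaces, arXiv:2304.11647.
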